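\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\def\Ac{\mathcal A}\def\Cc{\mathcal C}\def\Dc{\mathcal D}\def\Ec{\mathcal E}
\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Jc{\mathcal J}\def\Kc{\mathcal K}
\def\Pc{\mathcal P}\def\Sc{\mathcal S}\def\Tc{\mathcal T}\def\Zc{\mathcal Z}
\def\abf{\mathbf a}\def\bbf{\mathbf b}\def\dbf{\mathbf d}\def\nbf{\mathbf n}
\def\qbf{\mathbf q}\def\Bbf{\mathbf B}\def\FF{\mathbb F}\def\nn{\nonumber}
\def\RSC{R_{\mathrm{SC}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\huge Caching with Uncoded Placement under Nonuniform File Popularity and Size: The Exact Tradeoff for Four Users and the Exact Peak Tradeoff for Two File Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
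This paper determines exact memory-rate tradeoffs for caching with uncoded placement in settings where the usual permutation lower bound is loose. We introduce signed cover delivery, a linear scheme designed by a clique cover whose weights may be negative. We prove that it is optimal among all delivery schemes, linear or not, in two cases. The first is any demand of at most four active users under any uncoded placement, for which we give the rate in closed form. This characterizes the centralized and decentralized tradeoffs for up to four active users, with any number of files, arbitrary popularity and sizes, and repeated requests. It also solves index coding with four receivers and any number of messages. The second case is any delivery problem that is symmetric within two groups of users of arbitrary sizes. For a library with two file classes and any number of users, it yields a polynomial-size linear program for the optimal peak rate when each class has at least as many files as requests, and for the optimal average rate under distinct requests that are symmetric over users and within classes. A similar program gives the optimal peak rate for two cache sizes, with equal-size files and at least as many files as users. A six-user example shows that signed covers need not be optimal for three groups.
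\end{abstract}

\section{Introduction}

Coded caching lets one transmission serve several users, each of which cancels the unwanted terms with its cache \cite{MN14}. The gain persists when the caches are filled without coordination \cite{MN15}. For files of equal popularity and size, the optimal rate under uncoded placement is known in both the centralized and the decentralized setting \cite{WTP,YMA}.

Real files differ in popularity and size, so a good placement treats them differently. The subfiles to be combined then have unequal lengths. The common remedy is to pad the shorter ones with zeros. The common converse orders the users and counts the bits that each needs and no earlier user has. We call this the \emph{permutation bound}. Deng and Dong \cite{DD23} optimized both the zero-padded decentralized modified coded caching scheme (D-MCCS) and this bound. They proved that the two agree for at most two active users, and observed small gaps numerically for more users.

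Their work leaves open what the optimal rate is when a gap appears. As our examples show, it can lie strictly inside the gap. Finding it therefore takes both a different delivery scheme and a different converse.

\subsection{Contributions}

We first propose \emph{signed cover delivery}, which applies to every uncoded placement and every demand (Theorem~\ref{thm:sc}). A conventional design assigns a nonnegative length to the coded message of each user subset. We show that these lengths may be negative, and that their algebraic sum is still achievable.

Next, we find the optimal delivery rate for at most four active users, under any uncoded placement and with repeated requests allowed (Theorem~\ref{thm:four}). The formula averages permutation bounds and adds terms that measure the mismatch between subfile lengths. It gives the exact tradeoff in the model of \cite{DD23} for up to four active users and arbitrary popularity and sizes, as well as the corresponding tradeoff over all uncoded placements (Theorem~\ref{thm:fourtrade}).

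We then prove that signed covers are optimal for any number of users, provided that the delivery problem is symmetric within two groups (Theorem~\ref{thm:two}). The proof extracts a signed cover from an arbitrary code, as the mixed second difference of an array of conditional entropies. This has two consequences under uncoded placement.
\begin{itemize}
\item For two file classes, a linear program (LP) of polynomial size gives the exact peak rate when each class has at least as many files as requests. Another gives the exact average rate for distinct requests that are symmetric over users and within classes. For independent, identically distributed requests, the latter has an explicit relative error that vanishes as both classes grow (Theorem~\ref{thm:class}).
\item For two cache sizes, with equal-size files and at least as many files as users, a polynomial-size LP gives the exact peak rate (Theorem~\ref{thm:cache}).
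\end{itemize}
We do not solve the problem for many users and many classes at once, and we do not consider coded placement.

\subsection{Organization and Notations}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:scheme} presents the scheme, and Section~\ref{sec:opt} states when it is optimal. Section~\ref{sec:trade} optimizes the placement. Section~\ref{sec:num} contains examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $|\cdot|$ for the size of a set or the length of a message, and $(x)^+=\max\{x,0\}$. A binomial coefficient is zero if its lower index is out of range. A \emph{down-set} is a family of nonempty user sets that is closed under taking nonempty subsets.

\section{Related Works}\label{sec:related}

\subsection{Centralized Caching}

For nonuniform popularity, the rate is known within constant factors for random requests \cite{ZLW} and for the multi-level model, which fixes the number of requests for each class \cite{HKD}. Those results allow coded placement. Placement optimization under zero-padding is studied in \cite{DY,DD22}.

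Exact results under uncoded placement are summarized in Table~\ref{tab:compare}. Sahraei, Quinton and Gastpar \cite{SQG} solved the case of two equal-size files. Deng and Dong \cite{DD22} solved the case of two users, and the case of distinct requests within a restricted family of popularity-first placements. For unequal caches, Ibrahim, Zewail and Yener \cite{IZY} found the peak rate for three users and for small or large total memory. All of these results meet the permutation bound.

\subsection{Decentralized Caching}

The D-MCCS is due to Yu, Maddah-Ali and Avestimehr \cite{YMA}, and its analysis in \cite{DD23} is our starting point. Replacing padded zeros by bits from more widely cached subfiles, known as bit borrowing, appears in \cite{RWM,WTPfinite}. Signed covers with nonnegative weights are an optimized form of that idea.

\subsection{Index Coding}

Delivery under a fixed uncoded placement is an index coding problem. Clique covers go back to Birk and Kol \cite{BK}. Their fractional version and general submodular lower bounds are developed in \cite{BKL}, and our converses are of this submodular type. Unal and Wagner \cite{UW} solved index coding with three receivers and any number of messages. Problems with at most five messages, each wanted by its own receiver, are solved in \cite{Arb}. That does not cover four-user caching, where distinct requests already involve $32$ messages. Our Lemma~\ref{lem:unicast} is a variant of the groupcast-to-unicast reduction of Maleki, Cadambe and Jafar \cite{MCJ}, arranged to keep the set of users unchanged.

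\begin{table*}[t]
\centering
\caption{Exact results for nonuniform systems under uncoded placement}
\label{tab:compare}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Active users & Files & Rate\\ \hline\hline
\cite{DD22,DD23} & Two & Any popularity and sizes & Average\\ \hline
\cite{SQG} & Any number & Two files of equal size & Average\\ \hline
\cite{IZY} & Three, any cache sizes & Equal sizes, $N\ge K$ & Peak\\ \hline
Theorem~\ref{thm:fourtrade} & Up to four, any cache sizes & Any popularity and sizes & Average and peak\\ \hline
Theorem~\ref{thm:class} & Any number & Two classes, no more requests than files in each & Peak; average for symmetric distinct requests\\ \hline
Theorem~\ref{thm:cache} & Any number, two cache sizes & Equal sizes, $N\ge K$ & Peak\\ \hline
\end{tabular}
\end{table*}

\section{System Model}\label{sec:model}

A server holds $N$ independent files, where $W_n$ consists of $F_n$ uniform bits. It reaches the users $\Kc=\{1,\ldots,K\}$ through an error-free broadcast link. Each user has a cache of $M$ bits, written $M_k$ if the sizes differ. All sizes are multiplied by a common factor $L\to\infty$, and lengths and rates are reported after division by $L$.

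In an \emph{uncoded placement}, each user stores a subset of the bits. Let $a_{n,\Tc}\ge0$ be the size of the part of $W_n$ stored by exactly the users in $\Tc\subseteq\Kc$. The vector $\abf$ satisfies
\begin{align}\label{eq:place}
\sum_{\Tc}a_{n,\Tc}=F_n,\qquad \sum_n\sum_{\Tc\ni k}a_{n,\Tc}\le M_k .
\end{align}
A placement is \emph{decentralized} if the users draw their sets of stored positions independently from a common distribution. In the \emph{per-file decentralized placement} of \cite{DD23}, each user stores a uniformly random fraction $q_n$ of $W_n$, where
\begin{align}\label{eq:q}
0\le q_n\le 1,\qquad \sum_n q_nF_n\le M .
\end{align}

A demand $\dbf$ consists of a set $\Ac\subseteq\Kc$ of $A$ active users and a request $d_k$ for each $k\in\Ac$. It is not known during placement. For $\Sc\subseteq\Ac$, the subfile $W_{n,\Sc}$ is the part of $W_n$ whose active holders are exactly $\Sc$. Under per-file decentralized placement, its size has mean and limit
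\begin{align}\label{eq:sub}
|W_{n,\Sc}|=F_nq_n^{|\Sc|}(1-q_n)^{A-|\Sc|}.
\end{align}

Given the placement and the demand, the server sends a fixed-length string $X$, which may be any function of the files. Every active user must recover its file without error from $X$ and its cache. The smallest achievable rate is $R^*(\dbf;\abf)$. The average rate is its expectation over the demand, and the peak rate is its maximum over the allowed demands.

\section{Signed Cover Delivery}\label{sec:scheme}

\subsection{Removing Repeated Requests}

A \emph{unicast problem} has an independent uniform message $V_{k,\Cc}$ of length $b_{k,\Cc}$ for each $k\in\Cc\subseteq\Ac$. This message is wanted by user $k$ and known to exactly the other members of $\Cc$. We call $\Cc$ its \emph{label}. Such a problem is the same as a demand with distinct requests.

\begin{myDef}\label{def:unicast}
\emph{Unicast form:} For a subfile $W_{n,\Sc}$, let $\Gc=\{k\in\Ac\setminus\Sc:d_k=n\}$ be the users who need it. Replace the subfile by independent strings of the same length, one wanted by each $k\in\Gc$, all with label $\Sc\cup\Gc$. Concatenating strings with the same requester and label gives a unicast problem, whose length vector is denoted by $\bbf=\bbf(\dbf;\abf)$.
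\end{myDef}

The vector $\bbf$ is linear in $\abf$. For distinct requests, $b_{k,\Cc}=|W_{d_k,\Cc\setminus\{k\}}|$.

A linear code over a field $\FF$ assigns a vector $v_z\in\FF^\ell$ to each message symbol $z$ and sends $\sum_z zv_z$. Let $I_k$ be the span of the vectors whose labels do not contain $k$. We call the code \emph{valid} if, for every $k$, the vectors of the symbols wanted by $k$ are linearly independent modulo $I_k$. Every user can then decode.

\begin{lemma}\label{lem:unicast}
(a) Any code for a demand gives a code of the same length for its unicast form. (b) Suppose that all subfiles consist of whole symbols of $\FF$, and that $|\FF|$ exceeds the number of symbols in the unicast form. Then any valid linear code for the unicast form gives a linear code of the same length for the demand.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:unicast}.\end{IEEEproof}

\subsection{Content Delivery}

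Suppose that we send $x_\Cc$ coded symbols to each subset $\Cc$. A symbol of $V_{k,\Cc}$ can be placed in a transmission to any subset of $\Cc$ that contains $k$. Hall's condition for placing all symbols is \eqref{eq:cover} below. We keep this condition and drop the requirement $x_\Cc\ge0$.

\begin{myDef}
\emph{Signed cover:} Real numbers $x_\Cc$, $\emptyset\ne\Cc\subseteq\Ac$, form a signed cover of $\bbf$ if, for every $k\in\Ac$ and every down-set $\Dc$,
\begin{align}\label{eq:cover}
\sum_{\Cc\in\Dc:\,k\in\Cc}(x_\Cc-b_{k,\Cc})\ge0 .
\end{align}
\end{myDef}
The best cover solves
\begin{align*}
\textbf{P0}:\quad \RSC(\bbf)\triangleq\min_{x}\sum_\Cc x_\Cc\quad\text{s.t. }\eqref{eq:cover}.
\end{align*}

The next lemma gives a meaning to negative weights. A \emph{full clique} on $\Cc$ is a collection of $|\Cc|$ symbols with label $\Cc$, one wanted by each member of $\Cc$. One transmission delivers a full clique. Conversely, deleting a full clique saves one transmission, however the code has mixed it with other symbols.

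\begin{lemma}\label{lem:remove}
Let $|\FF|>A$. Suppose that a unicast problem contains a full clique and has a valid linear code of length $\ell$. Then the problem without that clique has a valid linear code of length $\ell-1$.
\end{lemma}

\begin{theorem}\label{thm:sc}
For every uncoded placement and every demand, linear delivery achieves the rate $\RSC(\bbf(\dbf;\abf))$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sc} for both statements.\end{IEEEproof}

Algorithm~\ref{alg:sc} summarizes the construction. Its dummy symbols are used only to design the code and are never stored or sent.

\begin{algorithm}[t]
\caption{Signed cover delivery}\label{alg:sc}
\begin{algorithmic}[1]
\State Form the unicast problem and an integer signed cover $x$.
\State Choose an integer $\tau\ge0$ with $x_\Cc+\tau\ge0$ for all $\Cc$.
\State Add $\tau$ dummy full cliques on every subset $\Cc$.
\State Match the symbols to $x_\Cc+\tau$ transmissions for each $\Cc$.
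\State Delete the dummy cliques by Lemma~\ref{lem:remove}.
\State Return to the original demand by Lemma~\ref{lem:unicast}(b).
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Let four users request files $(1,1,2,2)$, and let each file have four unit subfiles, one stored at each user. Put $x_\Cc=1$ on $\{1,2\}$, $\{3,4\}$ and the four triples, $x_\Ac=-1$, and $x_\Cc=0$ elsewhere. This is a signed cover of total weight $5$. Here the negative weight reproduces the saving of one redundant message in \cite{YMA}.
\end{Remark}

\section{Optimal Delivery Rate}\label{sec:opt}

\subsection{Four Active Users}

Let $A=4$. If fewer users are active, add users who store and want nothing. For $k\in\Tc\subseteq\Ac$ and distinct users $k,l,m$, define
\begin{align}
h_k(\Tc)&\triangleq\sum_{\Cc:\,k\in\Cc\subseteq\Tc}b_{k,\Cc},\nn\\
r(\{l,m\})&\triangleq b_{l,\{l\}}+b_{m,\{m\}}+\max\{b_{l,\{l,m\}},b_{m,\{l,m\}}\},\label{eq:rpair}\\
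\delta_{k,l}&\triangleq\big(b_{l,\{k,l\}}-b_{k,\{k,l\}}\big)^+ .\nn
\end{align}
Thus $\delta_{k,l}$ is the padding that user $k$'s message needs in the coded message for $\{k,l\}$. For $i\ne k$, the best permutation bound that begins with users $i,k$ is
\begin{align*}
\Pi_{i,k}\triangleq h_i(\Ac)+h_k(\Ac\setminus\{i\})+r(\Ac\setminus\{i,k\}).
\end{align*}

\begin{theorem}\label{thm:four}
Consider any uncoded placement and any demand of at most four active users, with repeated requests allowed. Then $R^*(\dbf;\abf)=R_4(\bbf(\dbf;\abf))$, where
\begin{align}\label{eq:R4}
R_4(\bbf)\triangleq\max_{k,\,\Jc}\frac1{|\Jc|}\Bigg[\sum_{i\in\Jc}\Pi_{i,k}+\!\!\sum_{\substack{l\ne k:\\ |\Jc\setminus\{l\}|=2}}\!\!\delta_{k,l}\Bigg]
\end{align}
and the maximum is over $k\in\Ac$ and nonempty $\Jc\subseteq\Ac\setminus\{k\}$. Signed cover delivery attains this rate.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:four}.\end{IEEEproof}

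The terms with $|\Jc|=1$ form the permutation bound. Under \eqref{eq:sub}, their maximum is
\begin{align}\label{eq:perm}
\max_\pi\sum_iF_{\pi(i)}(1-q_{\pi(i)})^i ,
\end{align}
where $\pi$ orders the distinct requested files. By the binomial theorem, this is the per-demand bound in \cite[Theorem~1]{DD23}. The terms with $|\Jc|=2,3$ supply exactly what that bound misses.

\begin{Remark}
Definition~\ref{def:unicast} and the proofs use only which users know and which users want each subfile. Hence \eqref{eq:R4} is the optimal rate of every index coding problem with four receivers, and vector linear codes attain it asymptotically.
\end{Remark}

\subsection{Two Groups of Users}

Now let $A$ be arbitrary, and split $\Ac$ into groups $\Ac_1,\Ac_2$ of sizes $n_1,n_2$. The \emph{type} of $\Cc$ is $(|\Cc\cap\Ac_1|,|\Cc\cap\Ac_2|)$. For $c=1,2$, collect the message lengths into
\begin{align}\label{eq:B}
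B^{(c)}_{ij}\triangleq\sum_{\Cc\text{ of type }(i,j)}\ \sum_{k\in\Cc\cap\Ac_c}b_{k,\Cc},
\end{align}
and write $\Bbf$ for the two arrays. A \emph{staircase} is a subset $\Ec$ of $\{0,\ldots,n_1\}\times\{0,\ldots,n_2\}$ that is closed under decreasing either coordinate. With real variables $x_{ij}$ and $x_{00}=0$, define
\begin{align}
\textbf{P1}:\quad&\Gamma(\Bbf)\triangleq\min_x\sum_{i,j}x_{ij}\nn\\
\text{s.t. }&\sum_{(i,j)\in\Ec}\big(ix_{ij}-B^{(1)}_{ij}\big)\ge0\ \text{ for all staircases }\Ec,\label{eq:st1}\\
&\sum_{(i,j)\in\Ec}\big(jx_{ij}-B^{(2)}_{ij}\big)\ge0\ \text{ for all staircases }\Ec.\label{eq:st2}
\end{align}
The function $\Gamma$ is convex, piecewise linear, nondecreasing and positively homogeneous.

Problem \textbf{P1} has an equivalent form with $O(A^2)$ variables and constraints. Indeed, by the max-flow min-cut theorem, an array $c_{ij}$ has nonnegative sum on every staircase if and only if the following holds. There are nonnegative flows on the edges $(i,j)\to(i-1,j)$ and $(i,j)\to(i,j-1)$ whose net inflow at each $(i,j)$ is at most $c_{ij}$.

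\begin{lemma}\label{lem:conv}
For every unicast problem and every split of its users into two groups, every code satisfies $H(X)\ge\Gamma(\Bbf)$.
\end{lemma}

\begin{theorem}\label{thm:two}
Suppose that $\bbf=\bbf(\dbf;\abf)$ is invariant under all permutations of the users within $\Ac_1$ and within $\Ac_2$. Then
\begin{align*}
R^*(\dbf;\abf)=\RSC(\bbf)=\Gamma(\Bbf).
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:two} for both statements.\end{IEEEproof}

Lemma~\ref{lem:conv} needs no symmetry. This allows us to compare against all uncoded placements in the next section.

\section{Memory-Rate Tradeoff Characterization}\label{sec:trade}

\subsection{Arbitrary Popularity and Size}

Write $\bbf(\dbf;\qbf)$ for the unicast form under \eqref{eq:sub}.

\begin{theorem}\label{thm:fourtrade}
Let the number of files, their sizes and the demand distribution be arbitrary, subject to $A\le4$ for every possible demand. The minimum average rate over per-file decentralized placements and all delivery schemes is
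\begin{align*}
\textbf{P2}:\quad\min_{\qbf}\ E_\dbf\big[R_4(\bbf(\dbf;\qbf))\big]\quad\text{s.t. }\eqref{eq:q}.
\end{align*}
Over all uncoded placements, with arbitrary cache sizes, it is the minimum of $E_\dbf[R_4(\bbf(\dbf;\abf))]$ subject to \eqref{eq:place}, which is an LP. Replacing $E_\dbf$ by a maximum gives the peak rates.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:four} to each demand. The function $R_4$ is a maximum of finitely many linear functions, which gives the LP. For a random placement, Jensen's inequality gives the converse at the mean sizes \eqref{eq:sub}. The law of large numbers and continuity give achievability.
\end{IEEEproof}

\subsection{Two File Classes}

Let $K$ be arbitrary and all caches have size $M$. Class $c\in\{1,2\}$ contains $N_c$ files of size $F^{(c)}$. The \emph{profile} of a demand is $\nbf=(n_1,n_2)$, where $n_c$ users request files of class $c$.

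Let $\alpha_{c,t}\ge0$, $0\le t\le K$, be the amount of a class-$c$ file stored by exactly $t$ users. The constraints are
\begin{align}\label{eq:alpha}
\sum_t\alpha_{c,t}=F^{(c)},\qquad\sum_{c,t}N_c\,t\,\alpha_{c,t}\le KM .
\end{align}
Spread each amount equally over the $t$-subsets of $\Kc$, and group the active users by the class they request. For distinct requests, \eqref{eq:B} becomes
\begin{align}
B^{(1)}_{ij}&=i\binom{n_1}{i}\binom{n_2}{j}\beta_{1,i+j-1},\nn\\
B^{(2)}_{ij}&=j\binom{n_1}{i}\binom{n_2}{j}\beta_{2,i+j-1},\label{eq:Bclass}\\
\beta_{c,s}&\triangleq\sum_t\binom{K-n_1-n_2}{t-s}\binom Kt^{-1}\alpha_{c,t}.\nn
\end{align}
Let $\Phi_\nbf(\alpha)$ be the value of $\Gamma$ at \eqref{eq:Bclass}. For a set $\Pc$ of profiles, or for a random profile, consider
\begin{align*}
\textbf{P3}:\quad&\min_\alpha\ \max_{\nbf\in\Pc}\Phi_\nbf(\alpha)\quad\text{s.t. }\eqref{eq:alpha},\\
\textbf{P4}:\quad&\min_\alpha\ E_\nbf[\Phi_\nbf(\alpha)]\quad\text{s.t. }\eqref{eq:alpha}.
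\end{align*}
Both are LPs with $O(K^4)$ variables and constraints, regardless of the number of files.

\begin{theorem}\label{thm:class}
For a two-class library, the following hold over all uncoded placements and all delivery schemes.
\begin{enumerate}
\item[(a)] Suppose that $n_c\le N_c$ for $c=1,2$ and all $\nbf\in\Pc$. The minimum peak rate over all demands with profile in $\Pc$, including those with repeated requests, is the value of \textbf{P3}.
\item[(b)] Suppose that, given its profile, the demand is uniform over the demands with that profile and distinct requests. The minimum average rate is the value of \textbf{P4}.
\item[(c)] Suppose that the users act independently, with a common activity probability and a common popularity distribution that is constant within each class. If $\Phi^*$ is the value of \textbf{P4}, the minimum average rate $\bar R^*$ satisfies
\begin{align*}
\Big(1-\frac{K-1}{2\min\{N_1,N_2\}}\Big)\Phi^*\le\bar R^*\le\Phi^* .
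\end{align*}
\end{enumerate}
The same statements hold over decentralized placements if each vector $(\alpha_{c,t}/F^{(c)})_t$ is also required to be a mixture of $\mathrm{Binomial}(K,q)$ distributions. The programs are then convex rather than linear.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:class}.\end{IEEEproof}

For equal file sizes and a single profile with $n_1+n_2=K$, part (a) is the two-level case of the single-user setup of \cite{HKD}. With all profiles and $N_1,N_2\ge K$, it is the ordinary peak rate for two file sizes.

\subsection{Two Cache Sizes}

The groups can also be defined by the caches. Let $n_c$ users have cache size $M^{(c)}$, where $n_1+n_2=K$, and let all users be active. Let $\alpha_{ij}\ge0$ be the amount of a file stored by a set of type $(i,j)$, with $\alpha_{ij}=0$ at negative indices. Put
\begin{align}
B^{(1)}_{ij}&=(n_1-i+1)\alpha_{i-1,j},\nn\\
B^{(2)}_{ij}&=(n_2-j+1)\alpha_{i,j-1}.\label{eq:Bcache}
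\end{align}

\begin{theorem}\label{thm:cache}
For $N\ge K$ files of equal size $F$ and two cache sizes, the minimum peak rate under uncoded placement is
\begin{align*}
\textbf{P5}:\ &\min_\alpha\ \Gamma(\Bbf)\quad\text{s.t. }\eqref{eq:Bcache},\quad\sum_{i,j}\alpha_{ij}=F,\\
&\sum_{i,j}i\alpha_{ij}\le\frac{n_1M^{(1)}}N,\quad\sum_{i,j}j\alpha_{ij}\le\frac{n_2M^{(2)}}N .
\end{align*}
This is an LP with $O(K^2)$ variables and constraints.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:class}.\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

The values below are exact. We certify lower bounds on $\RSC$ by weights $y_{k,\Cc}\ge0$ that satisfy $\sum_{k\in\Cc}y_{k,\Cc}=1$ and do not increase as $\Cc$ grows. These are cross-monotonic cost shares in the sense of \cite{MS}. Applying \eqref{eq:cover} to the down-sets generated by the superlevel sets of $y_{k,\cdot}$, and summing over $k$, gives
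\begin{align}\label{eq:dual}
\RSC(\bbf)\ge\sum_{k,\Cc}y_{k,\Cc}b_{k,\Cc}.
\end{align}

\subsection{A Fixed Decentralized Placement}

Take four unit-size files, four active users and $\qbf=(\frac12,\frac12,\frac12,\frac14)$. Table~\ref{tab:num} shows that the optimal rate lies strictly between the bound and the scheme of \cite{DD23}. In both rows, \eqref{eq:R4} is attained at $k=3$ and $\Jc=\{1,2\}$, with $\delta_{3,4}=11/256$.

\begin{table}[t]
\centering
\caption{Delivery rates in units of $1/512$ of a file}\label{tab:num}
\begin{tabular}{|c|c|c|c|}\hline
Demand & Bound \eqref{eq:perm} & Optimal & D-MCCS\\ \hline
$(1,2,3,4)$ & $640$ & $643$ & $676$\\ \hline
$(1,1,3,4)$ & $608$ & $611$ & $644$\\ \hline
\end{tabular}
\end{table}

\subsection{Optimized Placement}

Both gaps can survive optimization over uncoded placements. Take $K=4$, unit-size files, $N_1=N_2\ge3$, the single profile $(3,1)$ and $M=3N/8$. With $\bar t_c=\sum_tt\alpha_{c,t}$, the memory constraint is $\bar t_1+\bar t_2\le3$. At $\alpha_{1,2}=\alpha_{2,1}=1$, formula \eqref{eq:R4} gives $25/24$, while the permutation bound is $1$.

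For lower bounds, consider a set with the class-2 user and $t$ class-1 users. Let the latter share a total weight $s_t$ equally, where $(s_0,s_1,s_2,s_3)=(0,s,1,1)$. In sets without the class-2 user, share the weight equally. The right side of \eqref{eq:dual} is then $\sum_{c,t}\alpha_{c,t}w_{c,t}$, where
\begin{align*}
(w_{1,t})_t&=\big(3,\tfrac34(1+s),\tfrac23,\tfrac14,0\big),\\
(w_{2,t})_t&=\big(1,\tfrac34(1-s),0,0,0\big).
\end{align*}
For $s=\frac12$, the weights are cross-monotonic. Moreover, $w_{1,t}\ge\frac32-\frac{5t}{12}$ and $w_{2,t}\ge\frac{19}{24}-\frac{5t}{12}$. By Theorems~\ref{thm:two} and~\ref{thm:class}(a), the optimal rate is therefore exactly $25/24$.

For distinct requests, zero-padding has rate $\sum_\Cc\max_kb_{k,\Cc}$. This dominates the right side of \eqref{eq:dual} even without monotonicity. For $s=\frac49$, we have $w_{1,t}\ge\frac32-\frac{5t}{12}$ and $w_{2,t}\ge\frac56-\frac{5t}{12}$. Averaging over demands shows that zero-padding needs rate at least $13/12$ under every uncoded placement.

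\subsection{Three Groups}

Let six users form three pairs, each pair requesting its own file. Let every file have one unit subfile for each set of two users. The scheme of \cite{YMA} has rate $\binom63-\binom33=19$.

Take $y_{k,\Cc}=1/|\Cc|$, with two exceptions. For a pair together with one other user, use $(\frac38,\frac38,\frac14)$. For a pair together with one user from each other pair, use $(\frac3{10},\frac3{10},\frac15,\frac15)$. These weights are cross-monotonic, so
\begin{align*}
\RSC\ge6\big(4\cdot\tfrac38+2\cdot\tfrac14+4\cdot\tfrac3{10}\big)=19.2 .
\end{align*}
Thus signed covers are not always optimal for three groups or for six users, and they do not always improve on \cite{YMA} when requests repeat.

\section{Conclusion and Discussion}\label{sec:concl}

We showed that clique covers remain achievable when their weights are allowed to be negative. The resulting scheme is optimal for four active users and for delivery problems that are symmetric within two groups. This gives the tradeoffs of Section~\ref{sec:trade}, which include points that neither zero-padding nor the permutation bound reaches.

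We do not know whether signed covers are optimal for five users. The exact average rate for two finite classes, many users and independent requests also remains open, since Theorem~\ref{thm:class}(c) only brackets it. Finally, our six-user example uses repeated requests. It does not exclude that signed covers are optimal for any number of classes when the requests are distinct and the placement is symmetric over users.

\appendices

\section{Proof of Lemma~\ref{lem:unicast}}\label{app:unicast}

(a) Set each needed subfile equal to the XOR of the strings that replace it, set all other subfiles to zero, and run the given code. A user in $\Sc$ knows all strings that replace $W_{n,\Sc}$, so every user can compute its cache. A user in $\Gc$ decodes the XOR and knows every term except its own. It therefore recovers its own string.

(b) Let $\omega$ be a symbol of a subfile needed by $\Gc$, and let $\omega_l$, $l\in\Gc$, be the symbols that replace it. For $\gamma\in\FF^\Ac$, substitute $\omega_l=\gamma_l\omega$. The vector of $\omega$ becomes $\sum_{l\in\Gc}\gamma_lv_{\omega_l}$.

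User $k$ subtracts the symbols it stores. If it neither stores nor needs $\omega$, the labels of the $\omega_l$ exclude $k$, so the vector of $\omega$ lies in $I_k$. The vectors of the symbols it needs are independent modulo $I_k$ when $\gamma$ is the $k$th unit vector. Hence a maximal minor expressing this independence is a nonzero polynomial in $\gamma$. Its degree is at most the number of symbols needed by $k$. The product of these polynomials over all users has degree less than $|\FF|$, so it is nonzero at some $\gamma$. For that $\gamma$, all users decode.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:remove} and Theorem~\ref{thm:sc}}\label{app:sc}

\emph{Lemma~\ref{lem:remove}.} Let $z_k$, $k\in\Cc$, be the clique. For $k\in\Cc$, let $E_k$ be the span of $I_k$ and the vectors of all symbols wanted by $k$ other than $z_k$. Validity gives $v_{z_k}\notin E_k$. So each $E_k$ meets $\mathrm{span}\{v_{z_l}:l\in\Cc\}$ in a proper subspace. Fewer than $|\FF|$ proper subspaces cannot cover this span. Choose a vector $v$ in it that lies in no $E_k$.

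Delete the clique and map all remaining vectors to the quotient $\FF^\ell/\langle v\rangle$, of dimension $\ell-1$. If $k\in\Cc$, the quotient map is injective on $E_k$, so the validity condition for $k$ is preserved. If $k\notin\Cc$, all clique vectors lie in $I_k$, and so does $v$. The wanted vectors then remain independent modulo the image of $I_k$. This image contains all the remaining interference.\hfill\IEEEQED

\emph{Theorem~\ref{thm:sc}.} Choose $|\FF|=2^w$ larger than both $A$ and the total number of bits in the unicast form, with $w=O(\log L)$. Pad each subfile to whole symbols. The new message lengths, in symbols, satisfy $b'_{k,\Cc}\le Lb_{k,\Cc}/w+2^A$. If $x$ is a signed cover of $\bbf$, then $x'_\Cc=\lceil Lx_\Cc/w\rceil+2^A$ is an integer signed cover of $\bbf'$.

Choose an integer $\tau\ge0$ with $x'_\Cc+\tau\ge0$ for all $\Cc$. For every nonempty $\Cc$, add $\tau$ full cliques on $\Cc$, and create $x'_\Cc+\tau$ code coordinates labelled $\Cc$. Allow a symbol with requester $k$ and label $\Cc$ to use any coordinate whose label $\Cc'$ satisfies $k\in\Cc'\subseteq\Cc$.

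Consider any set of symbols wanted by $k$, and let $\Dc$ be the down-set generated by their labels. The number of coordinates available to this set is
\begin{align*}
\sum_{\Cc\in\Dc:\,k\in\Cc}(x'_\Cc+\tau)\ge\sum_{\Cc\in\Dc:\,k\in\Cc}(b'_{k,\Cc}+\tau),
\end{align*}
which is at least the size of the set. By Hall's theorem, the symbols of each user can be assigned distinct allowed coordinates. Give each symbol the corresponding unit vector.

The vectors wanted by $k$ are distinct unit vectors on coordinates whose labels contain $k$. The space $I_k$ is supported on the other coordinates. So the code is valid. Applying Lemma~\ref{lem:remove} to each added clique leaves a valid code of $\sum_\Cc x'_\Cc$ symbols, that is, $L\sum_\Cc x_\Cc+O(\log L)$ bits. Lemma~\ref{lem:unicast}(b) completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

\subsection{Achievability}

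Let $R=R_4(\bbf)$. Extend \eqref{eq:rpair} to all subsets by setting $r(\emptyset)=0$, $r(\{k\})=b_{k,\{k\}}$, $r(\Ac\setminus\{i\})=R-h_i(\Ac)$ and $r(\Ac)=R$. By M\"obius inversion, there are numbers $x_\Cc$ with $\sum_{\emptyset\ne\Cc\subseteq\Tc}x_\Cc=r(\Tc)$ for all $\Tc$. Their total is $R$.

Fix $k$. For $\Tc\ni k$, put
\begin{align*}
e(\Tc)&\triangleq\sum_{\Cc:\,k\in\Cc\subseteq\Tc}(x_\Cc-b_{k,\Cc})\\
&=r(\Tc)-r(\Tc\setminus\{k\})-h_k(\Tc).
\end{align*}
Substitution gives $e(\{k\})=e(\Ac)=0$, $e(\{k,l\})=\delta_{k,l}$ and $e(\Ac\setminus\{i\})=R-\Pi_{i,k}$.

If a down-set $\Dc$ contains $\Ac$, the left side of \eqref{eq:cover} is $e(\Ac)=0$. Otherwise, let $\Jc=\{i\ne k:\Ac\setminus\{i\}\in\Dc\}$. The pair $\{k,l\}$ lies in $|\Jc\setminus\{l\}|$ of these triples. So the left side of \eqref{eq:cover} equals
\begin{align*}
\sum_{i\in\Jc}(R-\Pi_{i,k})+\sum_{l\ne k:\,\{k,l\}\in\Dc}\big(1-|\Jc\setminus\{l\}|\big)\delta_{k,l}.
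\end{align*}
A coefficient in the second sum is negative only if $|\Jc\setminus\{l\}|=2$, and then it is $-1$. By \eqref{eq:R4}, the expression is nonnegative. Thus $x$ is a signed cover, and Theorem~\ref{thm:sc} applies.

\subsection{Converse}

By Lemma~\ref{lem:unicast}(a), it suffices to consider a code $X$ for the unicast form. Fix $k$ and $\Jc$, and number the users so that $k=4$. Let $\Zc=\{l\le3:|\Jc\setminus\{l\}|=2,\ \delta_{4,l}>0\}$. Below, $\{i,l,m\}=\{1,2,3\}$. Name the following messages:
\begin{itemize}
\item $T_i=V_{4,\{4,l,m\}}$ and $U_i=V_{4,\{4,i\}}$;
\item $P_i$ is a longest of $V_{l,\{l,m\}}$ and $V_{m,\{l,m\}}$;
\item $S_i=V_{i,\{4,i\}}$ if $i\in\Zc$, and $S_i$ is empty otherwise.
\end{itemize}
Let $G$ consist of all other messages whose labels have at least two members, and write $H'(\cdot)=H(\cdot\mid X,G)$. Messages with singleton labels are known to nobody, so no decoder uses them. Define
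\begin{align*}
Y_i&=(T_i,P_i,U_l,U_m,S_l,S_m),\\
\bar Y_i&=(T_l,T_m,P_l,P_m,U_i,S_i),\qquad \mu_i=H'(Y_i\mid\bar Y_i).
\end{align*}

Since user $i$ decodes, the mutual information between $X$ and the messages whose labels contain $i$ is at least $h_i(\Ac)$. After conditioning on these, condition further on everything except $Y_i$ and the messages $V_{j,\{j\}}$, $j\ne i$. The latter are determined by $(X,G,\bar Y_i,Y_i)$. Therefore,
\begin{align}
H(X)&\ge h_i(\Ac)+|Y_i|+\sum_{j\ne i}b_{j,\{j\}}-\mu_i\nn\\
&=\Pi_{i,4}+|S_l|+|S_m|-\mu_i .\label{eq:star}
\end{align}

Given $(X,G)$, three decoding facts hold.
\begin{enumerate}
\item $(S_1,S_2,S_3)$ completes the side information of user $4$, so it determines every $T_i$ and $U_i$.
\item $(\bar Y_i,S_l,S_m)$ determines $Y_i$. Indeed, after the first fact is applied, only $P_i$ is missing, and its requester can decode it.
\item $(\bar Y_i,T_i,U_l,U_m)$ determines $Y_i$. Say that user $l$ wants $P_i$. None of $P_i,S_l,S_m$ is in its side information, so it decodes $P_i$ and $S_l$. User $m$ then decodes $S_m$.
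\end{enumerate}
The last two facts give
\begin{align}\label{eq:mu}
\mu_i=H'(S_l,S_m\mid\bar Y_i)=H'(T_i,U_l,U_m\mid\bar Y_i).
\end{align}
We claim that
\begin{align}\label{eq:claim}
\mu_1+\mu_2+\mu_3\le H'(S_1,S_2,S_3)+\sum_{z\in\Zc}|U_z| .
\end{align}
If $\Zc=\emptyset$, every $\mu_i$ is zero. Up to renumbering, three cases remain, and in each we use \eqref{eq:mu}.

\emph{Case 1: $\Zc=\{3\}$.} Here $\mu_3=0$, and
\begin{align*}
\mu_2\le H'(T_2,U_1)+|U_3|,\quad \mu_1\le H'(S_3\mid T_2,U_1).
\end{align*}

\emph{Case 2: $\Zc=\{1,2\}$.} Here
\begin{align*}
\mu_3&\le H'(T_3)+|U_1|+|U_2|,\\
\mu_2&\le H'(S_1\mid T_3),\qquad \mu_1\le H'(S_2\mid T_3,S_1).
\end{align*}

\emph{Case 3: $\Zc=\{1,2,3\}$.} Here
\begin{align*}
\mu_1&\le H'(T_1,U_2,U_3),\\
\mu_2&\le |U_3|+H'(T_2,U_1\mid T_1,U_2,U_3),\\
\mu_3&\le |U_1|+|U_2|+H'(T_3\mid T_1,T_2,U_1,U_2,U_3).
\end{align*}

In each case, the chain rule combines the entropy terms into one joint entropy. By the first decoding fact, it is at most $H'(S_1,S_2,S_3)$. This proves \eqref{eq:claim}.

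Now sum \eqref{eq:star} over $i\in\Jc$. Each $S_z$, $z\in\Zc$, occurs twice. Using \eqref{eq:claim}, $\mu_i\ge0$ and $H'(S_1,S_2,S_3)\le\sum_{z\in\Zc}|S_z|$, we obtain
\begin{align*}
|\Jc|\,H(X)\ge\sum_{i\in\Jc}\Pi_{i,4}+\sum_{z\in\Zc}\big(|S_z|-|U_z|\big).
\end{align*}
Since $|S_z|-|U_z|=\delta_{4,z}$ on $\Zc$, this is the required bound.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:conv} and Theorem~\ref{thm:two}}\label{app:two}

\emph{Lemma~\ref{lem:conv}.} For a family $\Fc$ of labels, let $\rho(\Fc)$ be the entropy of $X$ given all messages with labels outside $\Fc$. Then $\rho(\emptyset)=0$. The function $\rho$ is submodular: it is the joint entropy of $X$ and those messages, minus their total length.

Let $\Fc^{-k}=\{\Cc\in\Fc:k\notin\Cc\}$. The difference $\rho(\Fc)-\rho(\Fc^{-k})$ is the mutual information between $X$ and the messages with labels in $\Fc\setminus\Fc^{-k}$, given those with labels outside $\Fc$. Every message known to user $k$ is in one of these two collections. Since user $k$ decodes,
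\begin{align}\label{eq:dec}
\sum_{\Cc\in\Fc:\,k\in\Cc}b_{k,\Cc}\le\rho(\Fc)-\rho(\Fc^{-k}).
\end{align}

Let $r_{ij}$ be the value of $\rho$ on the labels of type at most $(i,j)$ in both coordinates, with $r_{ij}=0$ at negative indices. Define
\begin{align}\label{eq:x}
x_{ij}\triangleq r_{ij}-r_{i-1,j}-r_{i,j-1}+r_{i-1,j-1}.
\end{align}
Then $x_{00}=0$ and $\sum_{i,j}x_{ij}=H(X)$. It remains to show that $x$ is feasible for \textbf{P1}.

Fix a staircase $\Ec$, and let $\Fc$ be the labels with type in $\Ec$. List them in nondecreasing order of $|\Cc\cap\Ac_1|$. Let $\Delta_\Cc$ be the increase in $\rho$ when $\Cc$ is added to its predecessors. Then $\rho(\Fc)=\sum_{\Cc\in\Fc}\Delta_\Cc$. As in the standard proof of Shearer's inequality, submodularity gives $\rho(\Fc^{-k})\ge\sum_{\Cc\in\Fc^{-k}}\Delta_\Cc$. Summing \eqref{eq:dec} over $k\in\Ac_1$ yields
\begin{align}\label{eq:sh}
\sum_{(i,j)\in\Ec}B^{(1)}_{ij}\le\sum_{\Cc\in\Fc}|\Cc\cap\Ac_1|\,\Delta_\Cc .
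\end{align}

Fix $i\ge1$ that occurs as a first coordinate in $\Ec$, and let $\eta$ be the largest $j$ with $(i,j)\in\Ec$. The labels of types $(i,0),\ldots,(i,\eta)$ are consecutive in the list. Since $\Ec$ is a staircase, all labels of type at most $(i-1,\eta)$ precede them. By submodularity,
\begin{align*}
\sum_{\Cc\in\Fc:\,|\Cc\cap\Ac_1|=i}\Delta_\Cc\le r_{i,\eta}-r_{i-1,\eta}=\sum_{j=0}^{\eta}x_{ij}.
\end{align*}
Substituting into \eqref{eq:sh} proves \eqref{eq:st1}. Definition \eqref{eq:x} treats the two groups alike, so the same argument proves \eqref{eq:st2} for the same $x$.\hfill\IEEEQED

\emph{Theorem~\ref{thm:two}.} Lemmas~\ref{lem:unicast}(a) and~\ref{lem:conv} and Theorem~\ref{thm:sc} give $\Gamma(\Bbf)\le R^*(\dbf;\abf)\le\RSC(\bbf)$. Let $(x_{ij})$ be feasible for \textbf{P1}. For $\Cc$ of type $(i,j)$, put $x_\Cc=x_{ij}/\big[\binom{n_1}i\binom{n_2}j\big]$. The total weight is unchanged, so it suffices to verify \eqref{eq:cover}.

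Fix $k\in\Ac_1$; the other group is treated alike. The left side $f(\Dc)$ of \eqref{eq:cover} satisfies $f(\Dc\cup\Dc')+f(\Dc\cap\Dc')=f(\Dc)+f(\Dc')$. Its minimizers among down-sets are therefore closed under union. The largest minimizer $\Dc^*$ is invariant under every permutation that preserves the groups and fixes $k$. So whether a set containing $k$ belongs to $\Dc^*$ depends only on its type. The types that occur, together with all types $(0,j)$, form a staircase $\Ec$. By symmetry,
\begin{align*}
f(\Dc^*)=\frac1{n_1}\sum_{(i,j)\in\Ec}\big(ix_{ij}-B^{(1)}_{ij}\big)\ge0 .
\end{align*}
Hence $x$ is a signed cover.\hfill\IEEEQED

\section{Proof of Theorems~\ref{thm:class} and~\ref{thm:cache}}\label{app:class}

\emph{Theorem~\ref{thm:class}, achievability.} Given $\alpha$, use the placement described before \eqref{eq:Bclass}. For any demand of profile $\nbf$, regard $W_{d_k,\Cc\setminus\{k\}}$ as the message $V_{k,\Cc}$. These lengths are symmetric within the two groups, so Theorem~\ref{thm:two} gives a code of rate $\Phi_\nbf(\alpha)$. The code works for all message values. In particular, it works when repeated requests make some messages equal.

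\emph{Converse for (a) and (b).} Given any placement, define
\begin{align}\label{eq:avg}
\alpha_{c,t}=\frac1{N_c}\sum_{n\text{ in class }c}\ \sum_{|\Tc|=t}a_{n,\Tc}.
\end{align}
Summing \eqref{eq:place} shows that \eqref{eq:alpha} holds. Draw a uniform demand with profile $\nbf$ and distinct requests. Equivalently, assign the users to the active positions by a uniform permutation, and choose the files independently of this permutation. A bit stored by $t$ users is held in exactly $s$ specified active positions with probability $\binom{K-n_1-n_2}{t-s}/\binom Kt$. Each request is uniform within its class. So $E[\Bbf]$ is given by \eqref{eq:Bclass}.

By Lemma~\ref{lem:conv} and convexity, the expected rate is at least $\Gamma(E[\Bbf])=\Phi_\nbf(\alpha)$. The same $\alpha$ serves every profile. Maximizing over $\nbf$ proves (a), and averaging proves (b).

\emph{Converse for (c).} Condition on the profile. For each requested file, retain one of its requesters uniformly at random, and let the others want nothing. The original code also solves this unicast problem. The number of distinct class-$c$ requests is at least $n_c$ minus the number of coinciding pairs, so its mean is at least $n_c-\binom{n_c}2/N_c$. Thus each class-$c$ requester is retained with probability $\theta_c\ge1-(K-1)/(2N_c)$. By symmetry, this probability does not depend on its file or on the assignment of users to groups. The mean of $B^{(c)}_{ij}$ is therefore $\theta_c$ times its value in \eqref{eq:Bclass}. Lemma~\ref{lem:conv} and the convexity, monotonicity and homogeneity of $\Gamma$ prove (c).

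\emph{Decentralized placement.} Each bit is stored by the users independently, with a common probability that may depend on the bit. So the expectation of \eqref{eq:avg}, divided by $F^{(c)}$, is a binomial mixture. The converses apply after averaging over the placement as well. Conversely, by Carath\'eodory's theorem, every such mixture has a representation with finitely many parameters $q$. Split each file into segments in the corresponding proportions, and let every user store a uniformly random fraction $q$ of each segment. The subfile sizes converge to those of the placement used for achievability, and $\RSC$ is continuous.\hfill\IEEEQED

\emph{Theorem~\ref{thm:cache}.} Given a feasible $\alpha$, divide $\alpha_{ij}$ equally among the sets of type $(i,j)$, for every file. Treating all requests as distinct gives a symmetric unicast problem with arrays \eqref{eq:Bcache}. Theorem~\ref{thm:two} achieves $\Gamma(\Bbf)$.

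Conversely, given any placement, let $\alpha_{ij}$ be the sum of $a_{n,\Tc}/N$ over all files $n$ and all sets $\Tc$ of type $(i,j)$. Summing \eqref{eq:place} within each group shows that $\alpha$ is feasible for \textbf{P5}. Since $N\ge K$, we can draw a uniform demand with distinct requests. A set of type $(i-1,j)$ excludes $n_1-i+1$ users of the first group, and similarly for the second group. So $E[\Bbf]$ is \eqref{eq:Bcache}. By Lemma~\ref{lem:conv} and convexity, the peak rate is at least the value of \textbf{P5}.\hfill\IEEEQED

\end{document}
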